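# Kantorovich's theorem for Newton's method with feasible inexact projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method with feasible inexact projections solves a constrained generalized equation by following each Newton step with an approximate Euclidean projection onto a convex set. We ask whether Kantorovich's condition $h\le 1/2$ at the starting point still guarantees convergence. We assume that the derivative is Lipschitz and that the initial partial linearization is strongly metrically regular, both on large enough neighborhoods, and that the solution located by Kantorovich's theorem is feasible. For exact projections the answer is yes, for every closed convex set and with the same constant $1/2$. For inexact projections with small tolerances it is yes if the first $\lceil\log_4(1/(1-2h))\rceil$ tolerances sum to at most an absolute constant. This condition is optimal up to the value of the constant. In particular, a small fixed tolerance $\theta$ lowers Kantorovich's constant to $1/2-\exp(-\Theta(1/\theta))$.

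**Keywords** Constrained generalized equations · Newton's method · Feasible inexact projection · Kantorovich's theorem · Semi-local convergence

**Mathematics Subject Classification** 65K15 · 49M15 · 90C30

## 1 Introduction

Convergence theorems for Newton's method are of two kinds. Local theorems assume regularity at a solution and provide a ball of good starting points around it. Semi-local theorems assume regularity at the starting point. Their model is Kantorovich's theorem [13], whose main hypothesis is
$$h:=\kappa L\|y_0-x_0\|\le 1/2 .$$
Here $\kappa$ is a regularity modulus at $x_0$, $L$ is a Lipschitz constant of the derivative, and $y_0-x_0$ is the first Newton step. Beginning with Josephy [12], this theorem has been extended to generalized equations; see [1,3,6,8].

We study the constrained generalized equation
$$x\in C,\qquad f(x)+F(x)\ni 0. \tag{1}$$
Throughout, $\Omega\subset\mathbb R^n$ is open, $f:\Omega\to\mathbb R^m$ is continuously differentiable, $F:\Omega\rightrightarrows\mathbb R^m$, and $C\subset\Omega$ is closed and convex. The Newton-InexP method of de Oliveira, Ferreira and Silva [5] computes a solution $y_k$ of
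$$f(x_k)+f'(x_k)(y_k-x_k)+F(y_k)\ni 0 \tag{2}$$
and then projects $y_k$ onto $C$ with a relative tolerance $\theta_k$. The convergence theorem in [5] is local. So are those for its precursor [10] and for its inexact and quasi-Newton variants [2,4]. We know of no semi-local theorem for this method, and we ask:

> If Kantorovich's condition holds at $x_0\in C$, and the solution it locates belongs to $C$, does the Newton-InexP method converge?

Neither existing theory settles this. Kantorovich's induction uses that the residual at $x_{k+1}$ is a linearization error, which is no longer true after a projection. On the other hand, the regularity modulus at the solution can be as large as $\kappa/\sqrt{1-2h}$. As $h\to1/2$, the convergence ball of [5] can therefore shrink to a point, and an unbounded number of projected steps must be controlled before the iterates enter it.

Under the regularity assumptions of Theorem 1, we show that exact projections cost nothing in Kantorovich's constant. Inexact projections do have a cost, and it is governed by the sum of the first $\lceil\log_4(1/(1-2h))\rceil$ tolerances. If the tolerances and this sum are below an absolute constant, the method converges (Theorem 1). If the tolerances are at most $1$ and the sum exceeds $18$, it can break down, even for a quadratic equation with box constraints in $\mathbb R^3$ (Theorem 2). Thus the largest safe constant tolerance has exact order $1/\log(1/(1-2h))$ as $h\to 1/2$.

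The closest semi-local results are [8], which has no constraint set, and the robust Kantorovich theorem of Ferreira and Svaiter [9]. The latter treats a different kind of error, a relative residual in the Newton equation, and allows a tolerance of order $1-2h$.

The proof has two parts. First, the unprojected Newton iterates stay close to the segment joining $x_0$ to the solution. This segment lies in $C$, so exact projections cannot move the iterates far from the unprojected ones. Second, near the exactly projected iterates, the Newton mapping contracts by the factor $1/2$ up to a summable error. The factor $1/2$ is familiar from Newton's method at singular roots [11,15], where it is obtained under additional smoothness and nondegeneracy assumptions. Here it must hold uniformly under Kantorovich's hypotheses alone.

Section 2 collects notation and two inequalities. Section 3 states and proves the main results. Section 4 applies them to testing feasibility and to constrained variational inequalities, and Section 5 contains final remarks.

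## 2 Notation and auxiliary results

All vector norms are Euclidean. We write $B_t[x]$ for the closed ball of radius $t$ around $x$, and $P_C$ for the projection onto $C$. The partial linearization of $f+F$ at $x$ is
$$L_{f+F}(x,y):=f(x)+f'(x)(y-x)+F(y).$$

**Definition 1** A mapping $G:\Omega\rightrightarrows\mathbb R^m$ is *strongly metrically regular* at $\bar y$ for $0$, with constants $\kappa>0$ and $a,b\in(0,+\infty]$, if $0\in G(\bar y)$ and $u\mapsto G^{-1}(u)\cap B_a[\bar y]$ is single-valued and $\kappa$-Lipschitz on $B_b[0]$.

**Definition 2** ([5]) For $y\in\mathbb R^n$, $x\in C$ and $\theta\ge0$, the set of *feasible inexact projections* of $y$ is
$$P_C(y,x,\theta):=\{w\in C:\ \langle y-w,v-w\rangle\le\theta\|y-x\|^2\ \text{ for all } v\in C\}. \tag{3}$$

This set contains $P_C(y)$, and it contains nothing else when $\theta=0$. The second inequality below appears in the proof of [5, Lemma 1].

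**Lemma 1** *If $w\in P_C(y,x,\theta)$, then for every $z\in\mathbb R^n$,*
$$\begin{aligned}\|w-z\|^2&\le\|y-z\|^2+\operatorname{dist}(z,C)^2+2\theta\|y-x\|^2,\\ \|w-P_C(z)\|^2&\le\|y-z\|^2+2\theta\|y-x\|^2 .\end{aligned}\tag{4}$$

*Proof* Put $v=P_C(z)$. The first inequality follows from (3) and the identity
$$2\langle y-w,v-w\rangle=\|y+v-w-z\|^2+\|w-z\|^2-\|y-z\|^2-\|v-z\|^2 .$$
Adding $\langle z-v,w-v\rangle\le0$ to the inequality in (3) gives $\|w-v\|^2\le\langle y-z,w-v\rangle+\theta\|y-x\|^2$. The second inequality follows because $2\langle y-z,w-v\rangle\le\|y-z\|^2+\|w-v\|^2$. □

Let $W\subset\Omega$ be convex, and let $r:\Omega\to\mathbb R^m$ have a $1$-Lipschitz derivative. Write $\ell_p(y):=r(p)+r'(p)(y-p)$. Then
$$\|r(y)-\ell_p(y)\|\le\tfrac12\|y-p\|^2,\qquad p,y\in W. \tag{5}$$
The next lemma is a form of the known interpolation inequality for functions with Lipschitz gradient [14,16].

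**Lemma 2** *Suppose $B_{\sqrt2}[0]\subset W$. Let $p,q\in B_1[0]$, let $\xi\in\mathbb R^m$ be a unit vector, and put $\bar p=(p+q)/2$ and $g=(r'(p)-r'(q))^T\xi$. Then, for all $y\in\mathbb R^n$,*
$$\langle\xi,\ell_p(y)-\ell_q(y)\rangle\le\langle g,y-\bar p\rangle+\tfrac14\big(\|p-q\|^2-\|g\|^2\big). \tag{6}$$
*Consequently,*
$$\|\ell_p(y)-\ell_q(y)\|\le\|p-q\|\,\|y-\bar p\|\qquad\text{if }\ \|y-\bar p\|\ge\tfrac12\|p-q\|. \tag{7}$$

*Proof* Both sides of (6) are affine in $y$ with gradient $g$, so it suffices to take $y=\bar p+g/2$. Since $\|g\|\le\|p-q\|$, this point has norm at most $\|\bar p\|+\|p-q\|/2\le\sqrt2$. Two applications of (5) bound the left side by
$$\tfrac12\|y-p\|^2+\tfrac12\|y-q\|^2=\tfrac14\|g\|^2+\tfrac14\|p-q\|^2,$$
which equals the right side. For (7), note that $t\mapsto t\|y-\bar p\|-t^2/4$ is nondecreasing on $[0,\|p-q\|]$. □

## 3 The method and its semi-local convergence analysis

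We use the method of [5], omitting its stopping test.

**Newton-InexP method**

**Step 0.** Choose $x_0\in C$ and tolerances $\theta_k\ge0$. Put $k=0$.

**Step 1.** Find a solution $y_k$ of (2).

**Step 2.** Put $x_{k+1}=y_k$ if $y_k\in C$. Otherwise, choose any $x_{k+1}\in P_C(y_k,x_k,\theta_k)$.

**Step 3.** Increase $k$ by one and return to Step 1.

In both cases of Step 2 we have $x_{k+1}\in P_C(y_k,x_k,\theta_k)$. For $0<h\le1/2$, define
$$K_h:=\min\{k\ge0:\ 4^k(1-2h)\ge1\},\qquad K_{1/2}:=+\infty .$$

**Theorem 1** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $f'$ be $L$-Lipschitz on $\Omega$, let $x_0\in C$, and let $L_{f+F}(x_0,\cdot)$ be strongly metrically regular at $y_0$ for $0$, with constants $\kappa,a,b$. Assume that*
$$0<h:=\kappa L\|y_0-x_0\|\le\frac12, \tag{8}$$
*and that, with $t_*:=(1-\sqrt{1-2h})/(\kappa L)$,*
$$W:=B_{2t_*}[x_0]\subset\Omega,\qquad b\ge10Lt_*^2 . \tag{9}$$
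*Then $f(x)+F(x)\ni0$ has exactly one solution $x_*$ in $B_{t_*}[x_0]\cap B_a[y_0]$. Suppose that $x_*\in C$ and*
$$\sup_k\theta_k\le c_0,\qquad \sum_{k<K_h}\theta_k\le c_0 . \tag{10}$$
*Run the Newton-InexP method with $y_k$ sought in $U:=W\cap B_a[y_0]$. Whatever inexact projections are chosen, every subproblem (2) has exactly one solution in $U$, and*
$$\|x_{k+1}-x_*\|\le\tfrac45\|x_k-x_*\|,\qquad k=0,1,\dots. \tag{11}$$
*Moreover, let $\delta:=1-\kappa L\|x_*-x_0\|\ge\sqrt{1-2h}$, and let $K\le K_h$ be the first index with $2^K\delta\ge1$, where $K=+\infty$ if $\delta=0$. Then*
$$\|x_{k+1}-x_*\|\le\Big(\frac{5\kappa L}{4\delta}\|x_k-x_*\|+\sqrt{8\theta_k}\Big)\|x_k-x_*\|,\qquad k\ge K. \tag{12}$$
*Thus, for $h<1/2$, the convergence is superlinear if $\theta_k\to0$ and quadratic if $\theta_k\equiv0$. If $\theta_k\equiv0$, then also*
$$\kappa L\|x_k-x_*\|\le\begin{cases}2^{-k},&k<K,\\ \delta\,(0.55)^{2^{k-K}},&k\ge K.\end{cases} \tag{13}$$

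**Remark 1** The existence and uniqueness of $x_*$ are classical. The assumption $x_*\in C$ says that (1) is solvable in $B_{t_*}[x_0]\cap B_a[y_0]$, and Corollary 2 shows that the method detects its failure. The constant $1/2$ cannot be increased, even for solvable problems. Indeed, for $h>1/2$ the zeros of $f(w)=(w^2+2h-1)/2$ in $C=\mathbb C$ are not real, whereas the iterates from $x_0=1$ are.

The second condition in (10) is optimal up to the constant.

**Theorem 2** *Let $0<\bar h\le1/2$ and $\sum_{k<K_{\bar h}}\min\{\theta_k,1\}>18$. Then there is a problem (1) in $\mathbb R^3$, with $f$ quadratic, $F\equiv\{0\}$ and $C$ a product of closed intervals, and a starting point, such that:*

*(i) all hypotheses of Theorem 1 except (10) hold, with $h<\bar h$;*

*(ii) some run of the Newton-InexP method with tolerances $\theta_k$ reaches a point at which (2) has no solution.*

**Corollary 1** *For $0<\theta\le c_0$, let $h(\theta)$ be the supremum of the numbers $\bar h\le1/2$ with the following property: whenever $h\le\bar h$ and the hypotheses of Theorem 1 other than (10) hold, every run with $\theta_k\equiv\theta$ and $y_k\in U$ is well defined and converges to $x_*$. Then*
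$$4^{-18/\theta}\le1-2h(\theta)\le4^{1-c_0/\theta}.$$

*Proof* If $1-2h\ge4^{-\lfloor c_0/\theta\rfloor}$, then $\theta K_h\le c_0$ and Theorem 1 applies. If $1-2\bar h<4^{-18/\theta}$, then $\theta K_{\bar h}>18$ and Theorem 2 applies. □

We now prepare the proof of Theorem 1 and assume its hypotheses. Replacing $x$ by $\kappa L(x-x_0)$ and multiplying $f$ and $F$ by $\kappa^2L$ does not change the method. We may therefore assume
$$x_0=0,\qquad \kappa=L=1,\qquad \|y_0\|=h .$$

Put $r(x):=f(0)+f'(0)x-f(x)$ and define $\ell_x$ as in Section 2. On $W$ we have $\|r'(x)\|\le\|x\|$ and $\|r(x)\|\le\|x\|^2/2$. For $u\in B_b[0]$, let $T(u)$ be the unique $y\in B_a[y_0]$ with $u\in L_{f+F}(0,y)$. Composing with the projection onto $B_b[0]$, we extend $T$ to a nonexpansive mapping on $\mathbb R^m$. It satisfies $T(0)=y_0$.

For $x,y\in W$, (5) and (9) give
$$\|\ell_x(y)\|\le\tfrac12\|y\|^2+\tfrac12\|y-x\|^2\le10t_*^2\le b.$$
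Hence, for $x\in W$, the solutions in $U$ of the subproblem at $x$ are exactly the fixed points of $T\circ\ell_x$ in $W$. Likewise, the solutions in $U$ of $f(x)+F(x)\ni0$ are exactly the fixed points of $T\circ r$ in $W$.

If $x\in W$ and $\|x\|<1$, then $T\circ\ell_x$ is a contraction of $\mathbb R^n$. Denote its fixed point by $N(x)$. Since $T$ is nonexpansive and $\|r'(x)\|\le\|x\|$,
$$(1-\|x\|)\,\|N(x)-z\|\le\|\ell_x(z)-u\|\qquad\text{whenever } z=T(u). \tag{14}$$

**Lemma 3** *Let $x,z\in W$ have norm less than $1$, suppose $N(z)\in W$, and let $\hat x\in W$ be any fixed point of $T\circ r$. Then*
$$\|N(x)-\hat x\|\le\frac{\|x-\hat x\|^2}{2(1-\|x\|)}, \tag{15}$$
$$\|N(x)-N(z)\|\le\frac{\|x-z\|\,\big(\|x-z\|+2\|N(z)-z\|\big)}{2(1-\|x\|)}, \tag{16}$$
$$\|N(x)-N(z)\|\le\frac{\|N(z)-z\|^2+\|N(z)-x\|^2}{2(1-\|x\|)}. \tag{17}$$
*The last two inequalities do not require that $\hat x$ exist.*

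*Proof* Inequality (15) follows from (14) with $u=r(\hat x)$, and (5). By (14), it remains to estimate $\ell_x(N(z))-\ell_z(N(z))$. Writing this vector as
$$\ell_x(z)-r(z)+(r'(x)-r'(z))(N(z)-z)$$
gives (16). Comparing both linearizations with $r(N(z))$ gives (17). □

Put $s_k:=2^{-k}$. The next lemma concerns the unprojected sequence $z_0=0$, $z_{k+1}=N(z_k)$, and does not use $x_*\in C$. Its first part is Kantorovich's theorem. What we need in addition is (19).

**Lemma 4** *The sequence $\{z_k\}$ is well defined, lies in $B_{t_*}[0]$, and converges to a point $x_*\neq0$. This point is the only fixed point of $T\circ r$ in $W\cap B_1[0]$. Put $\delta=1-\|x_*\|$, $\lambda_k=2^k\delta$ and $e=x_*/\|x_*\|$. Then*
$$\|z_{k+1}-z_k\|\le s_{k+1},\qquad \|z_k\|\le1-s_k. \tag{18}$$
*If $\lambda_k\le1/2$, then*
$$\operatorname{dist}(z_k,[0,x_*])^2\le\delta^2(1-\lambda_k),\qquad \|z_k-(1-s_k)e\|\le2\delta. \tag{19}$$

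*Proof* Newton's sequence for $h-t+t^2/2$ from $t_0=0$ increases to $t_*$. It satisfies $t_1=h$ and
$$t_{k+1}-t_k=\frac{(t_k-t_{k-1})^2}{2(1-t_k)}\quad(k\ge1),\qquad t_*-t_{k+1}=\frac{(t_*-t_k)^2}{2(1-t_k)}\quad(k\ge0).$$
Induction using (17) gives $\|z_{k+1}-z_k\|\le t_{k+1}-t_k\le s_{k+1}$. This proves (18) and the convergence to a fixed point $x_*\in B_{t_*}[0]$. It is nonzero because $T(0)\ne0$.

A fixed point $\hat x\in W\cap B_1[0]$ satisfies $\|\hat x\|\le h+\|\hat x\|^2/2$, so $\|\hat x\|\le t_*$. Then (15) gives $\|z_k-\hat x\|\le t_*-t_k$, whence $\hat x=x_*$.

By (15) and (18),
$$\|z_k-x_*\|\le s_k(1-\delta)^{2^k}\le s_k\exp(-\lambda_k).$$
Now let $\lambda=\lambda_k\le1/2$. Then
$$0\le s_k(1-\lambda)=s_k-\delta\le\langle x_*-z_k,e\rangle\le\min\{s_k,\|x_*\|\}.$$
So the projection of $z_k$ onto the line $\mathbb Re$ lies in $[0,x_*]$ and within $\delta$ of $(1-s_k)e$. Its squared distance from $z_k$ is at most
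$$s_k^2\big[\exp(-2\lambda)-(1-\lambda)^2\big]\le\delta^2\big(1-\tfrac43\lambda+\tfrac23\lambda^2\big)\le\delta^2(1-\lambda).$$
This proves (19). □

We turn to the exactly projected sequence $\bar x_0=0$, $\bar x_{k+1}=P_C(N(\bar x_k))$. Note that $[0,x_*]\subset C$, that $K\ge1$, and that $k<K$ means $\lambda_k<1$.

**Lemma 5** *For every $k<K$, the points $\bar x_k$ and $N(\bar x_k)$ are well defined and belong to $W$, and:*

*(a) $1-\|\bar x_k\|\ge s_k\big(1-\frac35\lambda_k^2\big)$;*

*(b) $\|\bar x_k-x_*\|\le s_k\exp\big(-\lambda_k+\frac13\lambda_k^2\big)$;*

*(c) $\|\bar x_k-z_k\|\le\frac65\delta$, provided that $\lambda_k<1/2$;*

*(d) $\|\bar x_k-x_*\|\le\frac43(1-\|\bar x_k\|)$.*

*If $K<+\infty$, then $\|\bar x_K-x_*\|\le0.52\,\delta$.*

*Proof* The function $\exp(-\lambda+\lambda^2/3)/(1-3\lambda^2/5)$ is log-convex on $[0,1]$ and is less than $4/3$ at both endpoints. Hence (a) and (b) imply (d). In turn, (d) and (15) give
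$$\|\bar x_{k+1}-x_*\|\le\|N(\bar x_k)-x_*\|\le\tfrac23\|\bar x_k-x_*\|.$$
This keeps the points within distance $\|x_*\|$ of $x_*$, and therefore in $W$.

We prove (a)–(c) by induction. They are clear for $k=0$. Suppose they hold for $k$, and that $k+1<K$. Write $s=s_k$, $\lambda=\lambda_k<1/2$, $\bar y=N(\bar x_k)$ and $q=1-\frac35\lambda^2\ge0.85$.

For $k\ge1$, inequality (17) with $x=\bar x_k$ and $z=z_{k-1}$ gives
$$\|\bar y-z_k\|\le\frac s2\cdot\frac{1+1.44\lambda^2}{q}.$$
This also holds for $k=0$, because $h\le1/2$. Since $0\in C$, we have $\|\bar x_{k+1}\|\le\|\bar y\|$. Using (18),
$$1-\|\bar x_{k+1}\|\ge s-\|\bar y-z_k\|\ge\frac s2\Big(1-\frac{2.04\lambda^2}{q}\Big)\ge\frac s2\big(1-2.4\lambda^2\big),$$
which is (a) for $k+1$.

Next, $\exp(-\frac23\lambda^2)\le1-\frac23\lambda^2+\frac29\lambda^4\le q$. Hence (15) gives
$$\|\bar x_{k+1}-x_*\|\le\frac{s}{2q}\exp\big(-2\lambda+\tfrac23\lambda^2\big)\le\frac s2\exp\big(-2\lambda+\tfrac43\lambda^2\big),$$
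which is (b) for $k+1$.

For (c) we may assume $\lambda<1/4$. By (16) and (18),
$$\|\bar y-z_{k+1}\|\le0.6\,\delta\,\frac{1+1.2\lambda}{q}\le0.6\,\delta\,(1+2\lambda). \tag{20}$$
The first inequality in (4), together with (19) and $(1+2\lambda)^2\le1+5\lambda$, yields
$$\|\bar x_{k+1}-z_{k+1}\|^2\le0.36\,\delta^2(1+5\lambda)+\delta^2(1-2\lambda)\le1.44\,\delta^2 .$$
This completes the induction.

Finally, let $K<+\infty$ and $\lambda=\lambda_{K-1}\in[1/2,1)$. By (a), (b) and (15),
$$\frac{\|\bar x_K-x_*\|}{\delta}\le\frac{\exp(-2\lambda+\frac23\lambda^2)}{2\lambda(1-\frac35\lambda^2)} .$$
The right side is log-convex. It is less than $0.52$ at $\lambda=1/2$ and less than $0.33$ at $\lambda=1$. □

The next two lemmas are needed only for inexact projections. Fix $k<K$ and write
$$s=s_k,\qquad \varepsilon=\varepsilon_k:=\max\{s_k,\lambda_k\},\qquad \bar x=\bar x_k,\qquad \bar y=N(\bar x),\qquad A=r'(\bar x).$$
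The symbol $O(\cdot)$ hides absolute constants only, and $\varepsilon_0>0$ is a sufficiently small absolute constant. Note that $\delta\le s\varepsilon$.

If $\varepsilon\le\varepsilon_0$, then $k\ge1$. Also $t_*\ge1-\delta$, so $B_{\sqrt2}[0]\subset W$ and Lemma 2 applies. In this case (19), (20) and Lemma 5(c) give
$$\begin{aligned}z_{k-1}&=(1-2s)e+O(\delta),& z_k&=(1-s)e+O(\delta),\\ \bar x&=(1-s)e+O(\delta),& \bar y&=(1-\tfrac s2)e+O(\delta).\end{aligned}\tag{21}$$

We first show that $r'$ varies in a prescribed way along any direction that $A$ almost fails to contract.

**Lemma 6** *Let $\varepsilon\le\varepsilon_0$, and let $\nu\in\mathbb R^n$ and $\xi\in\mathbb R^m$ be unit vectors with $\langle\xi,A\nu\rangle\ge1-2s$. Then $p:=\bar x-\frac s2\nu$ belongs to $B_1[0]$, and*
$$\langle\xi,(r'(p)-A)e\rangle=-\tfrac s2+O(s\varepsilon^{1/4}).$$

*Proof* By (21), $\frac12\le\|p\|<1$. For $x\in B_1[0]$ and $\zeta\in\mathbb R^m$, define
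$$\psi_\zeta(x)=\tfrac12\|x\|^2-\langle\zeta,r(x)\rangle,\qquad R(x)=r(x)-\tfrac12r'(x)x,$$
$$Q_x(\zeta)=\|x\|^2\|\zeta\|^2-\|r'(x)^T\zeta\|^2 .$$
The quadratic form $Q_x$ is positive semidefinite. If $\|\zeta\|=1$, then $\psi_\zeta$ is convex, since its gradient is monotone. Applying (6) to the points $x$ and $0$, first with $y=x$ and then with $y=x/2$, gives
$$\|\nabla\psi_\zeta(x)\|^2=\|x-r'(x)^T\zeta\|^2\le4\psi_\zeta(x),\qquad |\langle\zeta,R(x)\rangle|\le\tfrac14Q_x(\zeta) \tag{22}$$
for unit vectors $\zeta$. In particular, $\sqrt{\psi_\zeta}$ is $1$-Lipschitz on $B_1[0]$.

We claim that
$$\|r(x)\|\ge\tfrac12\|x\|^2-O(s^2\varepsilon)\qquad\text{for } x\in\{\bar x,p\}. \tag{23}$$
From $x_*=T(r(x_*))$ we get $\|r(x_*)\|\ge\|x_*\|-\frac12>0$. Take $\zeta=r(x_*)/\|r(x_*)\|$ and $\psi=\psi_\zeta$. Then $\psi(x_*)\le\delta^2/2$ and $\psi(0)=0$. By convexity and the Lipschitz property,
$$\sqrt{\psi(x)}\le\delta+\operatorname{dist}(x,[0,x_*]),\qquad x\in B_1[0].$$
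With $\nu_1=\langle\nu,e\rangle$, this and (21) give
$$\psi(\bar x)=O(\delta^2),\qquad \psi(p)\le\tfrac{s^2}4(1-\nu_1^2)+O(s^2\varepsilon).$$
The first estimate proves (23) at $\bar x$.

Let $\Pi$ be the orthogonal projection onto $\zeta^\perp$. Then
$$\|\Pi r(\bar x)\|^2\le\tfrac14\|\bar x\|^4-\big(\tfrac12\|\bar x\|^2-\psi(\bar x)\big)^2=O(\delta^2),$$
so $\Pi r(p)=-\frac s2\Pi A\nu+O(s\varepsilon)$ by (5). By (22), $A^T\zeta=e+O(s)$. Since $\|A\nu\|\ge1-2s$, it follows that $\|\Pi A\nu\|^2\ge1-\nu_1^2-O(s)$. Therefore $\|\Pi r(p)\|^2\ge\psi(p)-O(s^2\varepsilon)$, and
$$\|r(p)\|^2=\big(\tfrac12\|p\|^2-\psi(p)\big)^2+\|\Pi r(p)\|^2\ge\tfrac14\|p\|^4-O(s^2\varepsilon).$$
This proves (23) at $p$.

Now let $x\in\{\bar x,p\}$ and $\eta=r(x)/\|r(x)\|$. By (22) and (23),
$$Q_x(\eta)\le2\|x-r'(x)^T\eta\|=O(s\varepsilon^{1/2}).$$
Also $Q_x(\xi)=O(s)$, because $\|r'(x)^T\xi\|\ge1-\frac52s$. Thus $\eta'=\eta+\varepsilon^{1/4}\xi$ satisfies $\|\eta'\|\ge\frac12$ and
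$$Q_x(\eta')\le2Q_x(\eta)+2\varepsilon^{1/2}Q_x(\xi)=O(s\varepsilon^{1/2}).$$
By (22), both $\langle\eta,R(x)\rangle$ and $\langle\eta',R(x)\rangle$ are $O(s\varepsilon^{1/2})$. Subtracting them gives $\langle\xi,R(x)\rangle=O(s\varepsilon^{1/4})$.

Finally, (5) and $p=e+O(s)$ give
$$2\big(R(p)-R(\bar x)\big)=-\tfrac s2A\nu-(r'(p)-A)e+O(s^2).$$
Taking the inner product with $\xi$ proves the lemma. □

**Lemma 7** *There is an absolute constant $M_1$ such that, if $k<K$, $x\in W$ and $\|x-\bar x_k\|\le s_k/16$, then $\|x\|<1$ and*
$$\|N(x)-N(\bar x_k)\|\le\tfrac12\big(1+M_1\varepsilon_k^{1/8}\big)\|x-\bar x_k\|. \tag{24}$$

*Proof* Write $x=\bar x+su$ and $D=\|u\|\le1/16$. By Lemma 5(a),
$$1-\|x\|\ge s\big(1-\tfrac35\lambda_k^2-D\big)\ge s/3.$$
Write $y:=N(x)=\bar y+sv$ and $E=\|v\|$. Lemma 5 and (15) give $\|\bar y-\bar x\|\le2s$, so $E=O(D)$ by (16). This proves (24) when $\varepsilon>\varepsilon_0$.

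Assume now that $\varepsilon\le\varepsilon_0$. We may also assume that $X:=E-D/2>0$. By (16) and (21),
$$E\le\frac D2\cdot\frac{1+D+O(\varepsilon)}{1-D-\varepsilon},\qquad\text{so}\qquad E\le D,\quad X=O\big(D(D+\varepsilon)\big). \tag{25}$$
This proves (24) when $D\le\varepsilon^{1/8}$. For larger $D$ it suffices to show that $X=O(\varepsilon^{1/4})$.

Put
$$\nu=v/E,\qquad \omega=v-u/2,\qquad \omega_1=\langle\omega,e\rangle,\qquad Y=D-\langle\nu,u\rangle\ge0 .$$
Then $\|\omega\|\le3D/2$, and
$$\|\omega\|^2=X^2+EY\le D(X+Y),\qquad \|u\|^2-\langle\nu,u\rangle^2\le2DY. \tag{26}$$

*Comparison with $z_{k-1}$.* Apply (14) at the point $z_{k-1}$, using $y=T(\ell_x(y))$. With (18), this gives
$$2s\|y-z_k\|\le\|\ell_x(y)-\ell_{z_{k-1}}(y)\| .$$
By (21), up to errors $O(s\varepsilon)$,
$$2(y-z_k)=s(e+u+2\omega),\qquad x-z_{k-1}=s(e+u),\qquad y-\tfrac12(x+z_{k-1})=s(e+\omega).$$
So (7) applies and yields $\|e+u+2\omega\|\le\|e+u\|\,\|e+\omega\|+O(\varepsilon)$. We square this and use $\langle u,\omega\rangle+\|\omega\|^2=E^2-D^2/4\ge0$ to obtain
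$$\big(4-2\|e+u\|^2\big)\omega_1\le\|e+u\|^2\|\omega\|^2+O(\varepsilon).$$
Since $\|e+u\|^2\le4/3$, we conclude that
$$\omega_1\le\|\omega\|^2+O(\varepsilon). \tag{27}$$

*Comparison with $\bar x$.* As $T$ is nonexpansive, there is a unit vector $\xi$ with
$$sE\le\langle\xi,\ell_x(y)-\ell_{\bar x}(\bar y)\rangle=sE\langle\xi,A\nu\rangle+\langle\xi,\ell_x(y)-\ell_{\bar x}(y)\rangle .$$
Put $g=s^{-1}(r'(x)-A)^T\xi$, so that $\|g\|\le D$. By (6) and (21),
$$\frac{1-\langle\xi,A\nu\rangle}{s}\,E\le\big\langle g,\tfrac12e+\omega\big\rangle+\tfrac14\big(D^2-\|g\|^2\big)+O(\varepsilon D). \tag{28}$$
The right side is at most $D<2E$. Hence $\langle\xi,A\nu\rangle\ge1-2s$, and Lemma 6 applies to $\xi$ and $\nu$.

The left side of (28) is at least $(1-\varepsilon)E$, by $\|A\|\le\|\bar x\|$ and Lemma 5(a). Write $g=(D-\Gamma)e+g_\perp$ with $g_\perp\perp e$ and $\Gamma\ge0$. We have
$$\langle g_\perp,\omega\rangle-\tfrac14\|g_\perp\|^2\le\|\omega\|^2,\qquad D^2-(D-\Gamma)^2\le2D\Gamma.$$
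So (28) gives
$$X+\Gamma\big(\tfrac12+\omega_1-\tfrac12D\big)\le D\omega_1+\|\omega\|^2+O(\varepsilon).$$
The coefficient of $\Gamma$ is at least $\frac12-2D\ge\frac14$. By (26) and (27),
$$X+\tfrac14\Gamma\le2D(X+Y)+O(\varepsilon). \tag{29}$$

*Conclusion.* Let $p$ be the point of Lemma 6. That lemma and $\|r'(x)-r'(p)\|\le s\|u+\nu/2\|$ give
$$D-\Gamma=\langle g,e\rangle\le\|u+\tfrac12\nu\|-\tfrac12+O(\varepsilon^{1/4}).$$
By (26),
$$\|u+\tfrac12\nu\|\le\tfrac12+\langle\nu,u\rangle+\frac{2DY}{1-2D}\le\tfrac12+D-\tfrac12Y.$$
Thus $\Gamma\ge\frac12Y-O(\varepsilon^{1/4})$. Substituting in (29) and using $2D\le\frac18$, we get
$$X+\tfrac18Y\le\tfrac18(X+Y)+O(\varepsilon^{1/4}).$$
Hence $X=O(\varepsilon^{1/4})$. □

### 3.1 Proof of Theorem 1

Lemma 4 gives the assertions about $x_*$. It also gives $\delta\ge1-t_*=\sqrt{1-2h}$, and hence $K\le K_h$. Since $s_k$ halves and $\lambda_k$ doubles at each step,
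$$\sum_{k<K}\varepsilon_k^{1/8}\le M_2:=\frac2{1-2^{-1/8}} .$$
Put $M=72\exp(2M_1M_2)$ and $c_0=1/(1600M)$. Write $\rho_k=\|x_k-x_*\|$.

We first analyze one step. Suppose that
$$\|x_k\|<1,\qquad \rho_k\le\|x_*\|,\qquad \rho_k\le\tfrac32(1-\|x_k\|). \tag{30}$$
Then $x_k\in W$, and (15) gives $\|N(x_k)-x_*\|\le\frac34\rho_k$. So $N(x_k)\in W$, and $y_k=N(x_k)$ is the unique solution of (2) in $U$. Moreover, $\|y_k-x_k\|\le2\rho_k$. By (4) and $\theta_k\le c_0\le1/200$,
$$\rho_{k+1}^2\le\|y_k-x_*\|^2+8\theta_k\rho_k^2\le\big(\tfrac45\rho_k\big)^2. \tag{31}$$

Next, put $D_k=\|x_k-\bar x_k\|/s_k$. We show by induction that $D_k\le1/40$ and $\rho_k\le\|x_*\|$ for all $k\le K$. Both hold for $k=0$, where $D_0=0$. Suppose they hold up to some $k<K$. By Lemma 5(a), $\|x_k-\bar x_k\|\le\frac1{16}(1-\|\bar x_k\|)$. Lemma 5(d) then gives (30), since $\frac43+\frac1{16}<\frac32\cdot\frac{15}{16}$. Hence (31) holds, and Lemma 5(b) gives $\|y_k-x_k\|\le2\rho_k\le3s_k$.

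The second inequality in (4) and Lemma 7 now yield
$$D_{k+1}^2\le\big(1+M_1\varepsilon_k^{1/8}\big)^2D_k^2+72\,\theta_k .$$
The same recursion holds at all earlier indices, so by (10),
$$D_{k+1}^2\le M\sum_{j\le k}\theta_j\le Mc_0=40^{-2}.$$
This completes the induction and proves (11) for $k<K$.

If $K<+\infty$, then $s_K\le\delta$, and Lemma 5 gives $\rho_K\le0.52\delta+s_K/40\le0.6\delta$. Whenever $\rho_k\le0.6\delta$, we have $1-\|x_k\|\ge\delta-\rho_k\ge0.4\delta$. Thus (30) and (31) hold for all $k\ge K$ by induction. This proves (11). Combining (15) with the first inequality in (31) gives (12).

Finally, let $\theta_k\equiv0$, so that $x_k=\bar x_k$. The first case of (13) follows from Lemma 5(b). For $k\ge K$ we have $\rho_k\le0.52\delta$, and so $\rho_{k+1}\le\rho_k^2/(0.96\delta)$. The second case follows because $0.52/0.96<0.55$. □

### 3.2 Proof of Theorem 2

We construct the failing run backwards. Put $\vartheta_k=\min\{\theta_k,1\}$, and choose a finite $J\le K_{\bar h}-6$ with $\sum_{k<J}\vartheta_k\ge12$. In the complex plane, let
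$$w_*=\exp(-i\pi/6),\qquad G(w)=\tfrac12\big(w+w_*^2/w\big).$$
Thus $G$ is the Newton mapping of $w^2-w_*^2$. Define
$$w_{J+j}=iw_*\cot(2^j\pi/32),\qquad j=0,\dots,4.$$
Then $G(w_{J+j})=w_{J+j+1}$ for $j\le3$, and $w_{J+4}=0$. Also $10<|w_J|<11$ and $\arg w_J=\pi/3$.

Let $k<J$, and suppose that $|w_{k+1}|\ge10$ and $0<\arg w_{k+1}\le\pi/3$. Put
$$v_k=w_{k+1}-\tfrac i4\vartheta_k\operatorname{Im}w_{k+1},$$
so that $\frac34|w_{k+1}|\le|v_k|\le|w_{k+1}|$. The two solutions of $G(w)=v_k$ have product $w_*^2$ and sum $2v_k$. Exactly one has modulus greater than $1$, and we call it $w_k$. Since $|w_k-2v_k|<1$,
$$1.4\,|w_{k+1}|\le|w_k|\le2|w_{k+1}|+1. \tag{32}$$
Writing $w_k=\varrho\exp(i\phi)\,w_*$ with $\varrho>1$, we have
$$2v_k/w_*=(\varrho+\varrho^{-1})\cos\phi+i(\varrho-\varrho^{-1})\sin\phi .$$
The left side has argument in $(\pi/6,\pi/2]$. It follows that $\arg v_k\le\arg w_k\le\pi/3$, and the construction continues down to $w_0$.

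From $2v_k=w_k(1+w_*^2/w_k^2)$ we get
$$\arg w_k-\arg v_k\le\arcsin\big(|w_k|^{-2}\big)\le1.01\,|w_k|^{-2}.$$
The tangent is $4$-Lipschitz on $[0,\pi/3]$, so
$$\tan\arg w_k\le\big(1-\tfrac14\vartheta_k\big)\tan\arg w_{k+1}+4.04\,|w_k|^{-2}.$$
By (32) and the choice of $J$,
$$\arg w_0\le\tan\arg w_0\le\sqrt3\exp(-3)+0.0404\sum_{j\ge1}1.96^{-j}<0.13 .$$
Put $h_0=\frac12|1-w_*^2/w_0^2|$. As $\cos(\pi/3+0.26)>1/4$,
$$4h_0^2\le1-\tfrac12|w_0|^{-2}+|w_0|^{-4}\le1-0.49\,|w_0|^{-2}.$$
By (32), $|w_0|\le12\cdot2^J$. Therefore
$$1-2h_0\ge0.24\,|w_0|^{-2}>4^{-J-5}>1-2\bar h,$$
where the last inequality holds because $J+5<K_{\bar h}$. Thus $h_0<\bar h$.

We now define the problem on $\Omega=\mathbb C\times\mathbb R$. For $\mu>0$, let
$$f(w,t)=\Big(\tfrac12(w^2-w_*^2),\ |w_0|\big(t-\mu(\operatorname{Im}w+\tfrac12)\big)\Big),\qquad C=\{(w,0):\operatorname{Im}w\ge-\tfrac12\},$$
and let $x_k=(w_k,0)$ for $0\le k\le J+4$. We may take $L=1$, $\kappa=\|f'(x_0)^{-1}\|$ and $a=b=+\infty$. As $\mu\to0$, we have $\kappa\to1/|w_0|$ and $h\to h_0$. Fix $\mu$ so that $h<\bar h$. The zeros of $f$ are $(w_*,0)\in C$ and $(-w_*,\mu)$. The first is closer to $x_0$, so it is $x_*$. This proves (i).

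For $k\le J+3$, the Newton point is
$$y_k=\big(G(w_k),\ \mu(\operatorname{Im}G(w_k)+\tfrac12)\big).$$
Its last coordinate is positive, so $y_k\notin C$. For $J\le k\le J+3$ we have $x_{k+1}=P_C(y_k)$. For $k<J$ and every $z\in C$,
$$\langle y_k-x_{k+1},z-x_{k+1}\rangle\le\tfrac14\vartheta_k\operatorname{Im}w_{k+1}\big(\operatorname{Im}w_{k+1}+\tfrac12\big)\le\tfrac12\theta_k|w_{k+1}|^2,$$
while
$$\|y_k-x_k\|^2\ge|v_k-w_k|^2=|v_k^2-w_*^2|\ge\tfrac9{16}|w_{k+1}|^2-1\ge\tfrac12|w_{k+1}|^2 .$$
Hence $x_{k+1}\in P_C(y_k,x_k,\theta_k)$, and $x_0,\dots,x_{J+4}$ is a run of the method. At $x_{J+4}=(0,0)$, the complex component of (2) reads $-w_*^2/2=0$, which is impossible. This proves (ii). □

## 4 Applications

The assumption $x_*\in C$ is the only hypothesis of Theorem 1 that refers to the solution. It need not be known in advance, because its failure is detected after finitely many iterations.

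**Corollary 2** *Assume the hypotheses of Theorem 1 except $x_*\in C$. Say that iteration $k$ of a run passes if $x_k\in W$, $\kappa L\|x_k-x_0\|<1$, and (2) has a solution $y_k\in U$ with*
$$\|y_k-x_k\|\le2(4/5)^kt_*.$$
*Continue the run with these $y_k$ as long as the iterations pass. Then (1) has a solution in $B_{t_*}[x_0]\cap B_a[y_0]$ if and only if every iteration passes.*

*Proof* We use the normalization of Section 3. If $x_*\in C$, then (30) holds for all $k$, and $\|y_k-x_k\|\le2\rho_k\le2(4/5)^kt_*$.

Conversely, suppose that every iteration passes. By (4), $\|x_{k+1}-x_k\|^2\le(1+2\theta_k)\|y_k-x_k\|^2$. Hence $x_k$ and $y_k$ converge to a common point $\hat x\in C\cap W\cap B_1[0]$. Passing to the limit in $y_k=T(\ell_{x_k}(y_k))$ gives $\hat x=T(r(\hat x))$. By Lemma 4, $x_*=\hat x\in C$. □

Now let $S\subset\mathbb R^n$ be nonempty, closed and convex, and let $F$ be its normal cone mapping. Then (1) is the constrained variational inequality
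$$x\in C\cap S,\qquad \langle f(x),z-x\rangle\ge0\quad\text{for all } z\in S. \tag{33}$$
The following is a semi-local counterpart of [5, Theorem 3]. Positive definiteness is assumed at the starting point instead of at the solution.

**Theorem 3** *Let $f:\mathbb R^n\to\mathbb R^n$ have an $L$-Lipschitz derivative. Let $x_0\in C$ and $\beta>0$ satisfy $\langle f'(x_0)p,p\rangle\ge\beta\|p\|^2$ for all $p$. Let $y_0$ solve (2) for $k=0$, and assume that $0<h:=L\|y_0-x_0\|/\beta\le1/2$ and that (10) holds. Let $\hat x$ solve (33), and suppose that either*

*(i) $\|\hat x-x_0\|\le\beta/L$, or*

*(ii) $f$ is monotone and $h<1/2$.*

*Then every run of the Newton-InexP method is well defined and converges to $\hat x$, with the estimates of Theorem 1 for $\kappa=1/\beta$.*

*Proof* By [5, Proposition 1], if $F$ is maximal monotone and $f'(x_0)$ satisfies the stated inequality, then the inverse of $L_{f+F}(x_0,\cdot)$ is single-valued and $(1/\beta)$-Lipschitz on $\mathbb R^n$. So we may take $\kappa=1/\beta$ and $a=b=+\infty$. In particular, (2) has a unique solution in $\mathbb R^n$ whenever $\kappa L\|x_k-x_0\|<1$. To apply Theorem 1, it remains to show that $\hat x=x_*$.

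In normalized variables, every solution $x$ of the variational inequality over $S$ satisfies $\|x\|\le h+\|x\|^2/2$. If $\|x\|\le1$, then $\|x\|\le t_*$, and so $x=x_*$. This settles case (i). In case (ii), $\|x_*\|<1$, so $x_*$ is an isolated solution. The solution set of a continuous monotone variational inequality is convex [7, Section 2.3]. It therefore equals $\{x_*\}$. □

## 5 Conclusions

Under the regularity and feasibility assumptions of Theorem 1, Kantorovich's condition $h\le1/2$ remains sufficient when every Newton step is followed by an exact projection onto a closed convex set. Inexact projections consume a fixed total budget of tolerance during the first $K_h$ iterations. As a result, every small positive constant tolerance lowers Kantorovich's constant, but only by an exponentially small amount.

The constant $c_0$ is independent of the dimensions and of $C$. We have not evaluated it, and the value given by the proof is very small. The radii in (9) have not been optimized either. We leave open the best constants in Corollary 1 and the extension to general majorant conditions as in [8].
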